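# Extension complexity and the number of maximal independent sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchanan and Butenko gave an extended formulation with $\mu+2n$ inequalities for any independence system with $n$ elements and $\mu$ maximal independent sets. This paper studies how far it can be improved. For every $\mu\ge2$, some independence system with $O(\log^4\mu)$ elements and $\mu$ maximal independent sets needs at least $\mu$ inequalities. This yields 0-1 polytopes in $\mathbb R^d$ with $2^{\Omega(d^{1/4})}$ vertices whose extension complexity is *exactly* their number of vertices. For graphs, all but $2\sqrt n$ of the $\mu+2n$ inequalities are needed in the worst case when $\mu\ge4$ is at most quasipolynomial and $n$ is large. Finally, for $n\le\mu\le3^{n/3}$, the worst-case extension complexity for graphs is $\mu^{1+o(1)}$ if and only if $\mu=2^{o(n)}$. The "if" direction amplifies a recent theorem of Pelleriti and Pokutta.

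**Keywords:** independent set; extended formulation; extension complexity; maximal independent set; independence system; nonnegative rank

## 1 Introduction

Every independent set lies inside a maximal one. So, to describe the polytope of an independence system, it suffices to take a convex combination of its $\mu$ maximal independent sets and let each of the $n$ coordinates decrease toward zero. This is the first formulation of Buchanan and Butenko [3], and it has $\mu+2n$ inequalities. It ignores how the maximal independent sets overlap. When $\mu$ is much larger than $n$ they overlap heavily, and one might expect that some savings are always possible.

This is not so. Let $\xi(n,\mu)$ be the largest extension complexity of the independent set polytope of an $n$-vertex graph with at most $\mu$ maximal independent sets. As shown in Section 2, there is a constant $c>0$ such that
$$\mu+2n-2\sqrt n\ \le\ \xi(n,\mu)\ \le\ \mu+2n\qquad\text{whenever } 2\le\log\mu\le2^{c\sqrt{\log n}}.$$
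For arbitrary independence systems, Section 3 obtains the lower bound $\mu$ with only $O(\log^4\mu)$ ground elements. Neither bound loses even a constant factor.

A graph can have as many as $3^{n/3}$ maximal independent sets [15], and we determine where in this range the exponent of $\mu$ can be lowered. Section 4 shows that $\xi(n,\mu)=\mu^{1+o(1)}$ whenever $n\le\mu\le2^{o(n)}$. Section 5 shows that this is the limit. For each $c>0$ there is a $\delta>0$ such that every large graph with $\mu\ge2^{cn}$ has an extended formulation of size $\mu^{1-\delta}$.

### 1.1 Preliminaries and related work

The extension complexity $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in an extended formulation for it. It is at most the number of vertices, and it does not increase when passing to a face. The independent set polytope of a graph $G$ is denoted by $P(G)$. Logarithms are base two, and $[k]=\{1,\dots,k\}$.

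Fiorini et al. [8] found graphs with $\operatorname{xc}(P(G))=2^{\Omega(\sqrt n)}$, and Göös, Jain, and Watson [9] improved this to $2^{\Omega(n/\log n)}$. Building on Kothari and Lin [12], Pelleriti and Pokutta [19] recently reached $2^{\Omega(n)}$. In terms of $\mu$, this gives $\mu^c$ for some constant $c>0$. The bound $1.5^k$ of Kaibel and Weltge [10] for the correlation polytope gives $\mu^{0.58}$ with $\mu=2^{\Theta(\sqrt n)}$, through Lemma 2 below.

The closest earlier work is by Kwan, Sauermann, and Zhao [13]. They construct polytopes with at most $N$ vertices, dimension at most $L$, and extension complexity at least $N/L$, where $L=2^{O(\sqrt{\log N}\log\log N)}$. Their proof, like those in Sections 2 and 3, applies rectangle covering to nonnegative polynomials on the cube. Through Lemma 2 it gives the bound $\mu^{1-o(1)}$ for certain quasipolynomial $\mu$. Theorem 3 removes the loss $L$ and makes the dimension polylogarithmic. Polytopes whose extension complexity equals their number of vertices appear in [7, 17], but in the earlier examples that we know, this number is polynomial in the dimension.

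We use the factorization theorem in the following form.

**Theorem 1** (Yannakakis [21]). *Let $P$ be a polytope of positive dimension with vertex set $X$. Then $\operatorname{xc}(P)$ is the least number of nonnegative functions on $X$ whose conic hull contains the restriction to $X$ of every affine function that is nonnegative on $P$.*

We call these functions *generators*. The next lemma is a form of the fractional rectangle covering bound, cf. [7].

**Lemma 1.** *Let $X$ be a finite set. For each $x\in X$, let $f_x:X\to\mathbb R_+$ be a random function with $f_x(x)>0$. Suppose that*
$$\sum_{x\in S}\Pr[f_x>0\text{ on all of }S]\le1\qquad\text{for every }S\subseteq X.\tag{1}$$
*If every outcome of every $f_x$ is a conic combination of nonnegative functions $a_1,\dots,a_r$, then $r\ge|X|$.*

*Proof.* Let $S_j$ be the support of $a_j$. For each $x$ and each outcome of $f_x$, there is a $j$ such that $x\in S_j$ and $f_x>0$ on $S_j$. Hence $|X|\le\sum_j\sum_{x\in S_j}\Pr[f_x>0\text{ on }S_j]\le r$. $\square$

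We pass from functions to graphs by the construction of Feige et al. [6]. Let $X\subseteq\Sigma^k$ for a finite alphabet $\Sigma$, and let $\mathcal T$ be a family of sets whose union is $[k]$. The *conflict graph* has vertex set $\{(T,x_T):T\in\mathcal T,\ x\in X\}$. Two vertices are adjacent if no point of $X$ agrees with both.

**Lemma 2.** *Suppose that $X=\Sigma^k$, or that $X\subseteq\{0,1\}^k$ consists of the independent sets of a graph $H$. Then the maximal independent sets of the conflict graph $G$ are the $|X|$ sets $I_x=\{(T,x_T):T\in\mathcal T\}$. They are the vertices of a face of $P(G)$, and every function of the form $\sum_{T\in\mathcal T}g_T(x_T)$ is affine on this face.*

*Proof.* The members of an independent set of $G$ agree on their overlaps, so they define a partial assignment. This extends to a point of $X$. In the first case any extension works. In the second, extend by zeros: any two coordinates assigned one are both one in some point of $X$, so they are nonadjacent in $H$.

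Thus every independent set lies in some $I_x$. The sets $I_x$ are distinct and have equal size, so they are all maximal, and they form the face that maximizes cardinality. For the last claim, give vertex $(T,x_T)$ the weight $g_T(x_T)$. $\square$

## 2 Lower bound based on random orderings

We first show that polynomials of logarithmic degree can satisfy (1). The polynomials isolate a coordinate at one of several scales, as in [20, 1]. The analysis borrows the idea of encoding a point along a random ordering from Paturi, Pudlák, and Zane [18].

Let $\pi$ be a uniformly random ordering of $[k]$, and let $A_i=\{\pi(1),\dots,\pi(i)\}$. The *checkpoints* are $k$ and the powers of two below $k$, including one. For $x\in\{0,1\}^k$, define
$$p_{x,\pi}(y)=\prod_{\text{checkpoints }i}\Big(1-\big|\{a\in A_i:y_a\ne x_a\}\big|\Big).$$
This polynomial has degree at most $\lceil\log k\rceil+1$, and $p_{x,\pi}(x)=1$.

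Fix $S\subseteq\{0,1\}^k$ and $x\in S$. Call $a\in A$ *pivotal in $A$* if some $y\in S$ differs from $x$ at $a$ and nowhere else in $A$. Let $Z_i$ be the number of pivotal elements in $A_i$. Let $\mathcal E_x$ be the event that $Z_i=0$ at every checkpoint. This is exactly the event that $p_{x,\pi}$ has no zero in $S$. Finally, let $e_i$ be the indicator that $\pi(i)$ is pivotal in $A_i$, and put $b_x=\sum_ie_i$.

**Lemma 3.** $\mathbb E[2^{b_x}\mathbf 1_{\mathcal E_x}]\le1$.

*Proof.* Reveal $\pi$ backward, so that $A_{i-1}$ arises from $A_i$ by deleting a uniformly random element. A pivotal element stays pivotal until it is deleted. Hence $Z_{i-1}\ge Z_i-e_i$.

Consider consecutive checkpoints $c<c'$, so that $c'\le2c$. For $c\le i\le c'$ and $0\le z\le i$, put
$$\phi_i(z)=2^z\binom{i-z}{c}\Big/\binom ic.$$
This is $2^z$ times the probability that $z$ given elements of $A_i$ all lie outside $A_c$. We have $\phi_i(0)=1$, and $\phi_c(z)=0$ for $z>0$. Also, $\phi_i$ is nonincreasing, since $\phi_i(z+1)/\phi_i(z)=2(i-z-c)/(i-z)\le1$ whenever $\phi_i(z)>0$. For $i>c$, conditioning on the next deletion gives
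$$\phi_i(z)=\frac zi\cdot2\phi_{i-1}(z-1)+\Big(1-\frac zi\Big)\phi_{i-1}(z).$$
Together, these facts imply $\mathbb E[2^{e_i}\phi_{i-1}(Z_{i-1})\mid A_i,\dots,A_k]\le\phi_i(Z_i)$. Iterating,
$$\mathbb E\big[2^{e_{c+1}+\dots+e_{c'}}\mathbf 1_{Z_c=0}\mid A_{c'},\dots,A_k\big]\le\phi_{c'}(Z_{c'})\le1.$$
Apply this to each pair of consecutive checkpoints in turn. The only term not covered is $e_1=Z_1$, which is zero on $\mathcal E_x$. $\square$

**Lemma 4.** *Let $\pi,\pi'$ be independent random orderings. The polynomials $f_x=(p_{x,\pi}\,p_{x,\pi'})^2$, of degree at most $4\lceil\log k\rceil+4$, satisfy (1) on $\{0,1\}^k$.*

*Proof.* Fix a nonempty $S$ and an ordering $\pi$. Generate a point of $S$ one coordinate at a time in this order, tossing a fair coin whenever both values can be completed to a point of $S$. The result is $x$ with probability $2^{-b_x}$, so $\sum_{x\in S}2^{-b_x}=1$. By Cauchy–Schwarz and Lemma 3,
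$$\Pr[f_x>0\text{ on }S]=\Pr[\mathcal E_x]^2\le\mathbb E[2^{b_x}\mathbf 1_{\mathcal E_x}]\ \mathbb E[2^{-b_x}]\le\mathbb E[2^{-b_x}].$$
Now sum over $x\in S$. $\square$

Theorem 1 and Lemmata 1 and 4 give an exact result for every subset of the cube.

**Corollary 1.** *Let $X\subseteq\{0,1\}^k$ with $|X|\ge2$, and let $d\ge4\lceil\log k\rceil+4$. The convex hull of the vectors $(\prod_{i\in T}x_i)_{|T|\le d}$ for $x\in X$ has extension complexity exactly $|X|$.*

**Theorem 2.** *For every integer $\mu\ge4$ there is an $n_0=2^{O((\log\log\mu)^2)}$ with the following property. For every $n\ge n_0$, some $n$-vertex graph $G$ with exactly $\mu$ maximal independent sets has $\operatorname{xc}(P(G))\ge\mu+2(n-n_0)$.*

*Proof.* Adding an isolated vertex to a graph doubles its number of independent sets, and adding a universal vertex increases that number by one. So some graph on $k\le2\log\mu$ vertices has exactly $\mu$ independent sets. Let $X$ consist of their characteristic vectors.

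Let $G_0$ be the conflict graph for the nonempty subsets of $[k]$ of size at most $d=4\lceil\log k\rceil+5$. It has at most $(2k+1)^d$ vertices. Put $n_0=|V(G_0)|+1$, and obtain $G$ by adding $s=n-n_0+1$ isolated vertices. By Lemma 2, $G$ has $\mu$ maximal independent sets, and $P(G)$ has a face with vertex set $X\times\{0,1\}^s$. Take generators for this face, and fix $x^0\in X$.

For $x\ne x^0$, multiply the polynomial $f_x$ of Lemma 4 by a literal, $y_i$ or $1-y_i$, that is one at $x$ and zero at $x^0$. The products are affine on the face and satisfy (1) on $X\setminus\{x^0\}$. They can use only generators that vanish on $\{x^0\}\times\{0,1\}^s$. By Lemma 1, there are at least $\mu-1$ such generators.

The other generators must generate all nonnegative affine functions on $\{x^0\}\times\{0,1\}^s$. The $s$-cube has extension complexity $2s$ [7], so the total is at least $\mu-1+2s$. $\square$

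**Corollary 2.** *There is a constant $c>0$ such that $\xi(n,\mu)\ge\mu+2n-2\sqrt n$ whenever $2\le\log\mu\le2^{c\sqrt{\log n}}$.*

## 3 Lower bound based on stopping sets

In an arbitrary independence system, the maximal independent sets can be chosen far apart. A single scale then suffices, and the polynomials can be quadratic. Fix $\mu\ge2$, and let $k=\lceil\log\mu\rceil+1$ and $w=100k$. We begin with a standard expander construction.

**Lemma 5.** *There are a set $U$ of size $O(k^2)$ and a family $X$ of $\mu$ subsets of $U$, each of size $w$, with the following property. Any $j\le k$ members can be ordered $y_1,\dots,y_j$ so that each set $D_i=y_i\setminus(y_1\cup\dots\cup y_{i-1})$ has at least $0.99w$ elements.*

*Proof.* Let $U$ consist of $w$ blocks of size $2^{400}k$. Each member picks one uniformly random element from each block. Expose the $wj$ picks of $j\le k$ given members in turn. Each repeats an earlier pick with conditional probability at most $2^{-400}$. So the probability of at least $wj/200$ repeats is at most $2^{wj}2^{-2wj}$.

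Since $\sum_{j\ge1}\mu^j2^{-wj}<1$, in some outcome every such subfamily has fewer than $wj/200$ repeats. Fewer than $wj/100$ of its picks are then shared, so one of its members has at least $0.99w$ elements in no other. Place that member last and repeat. $\square$

For $A\subseteq U$, define a nonnegative function on $X$ by
$$g_A(y)=(|A\cap y|-1)(|A\cap y|-2).$$
Let $A$ contain each element independently with probability $1/(w+1)$. Let $f_x$ be $g_A$ conditioned on $A\cap x=\emptyset$, so that $f_x(x)=2$.

**Lemma 6.** *The functions $f_x$ satisfy (1).*

*Proof.* We may assume that $|S|\ge2$. Call $A$ *stopping* if no member of $S$ meets it in exactly one or two elements, that is, if $g_A>0$ on $S$. (The name and the peeling argument below come from erasure decoding [5].) Let $\nu(A)$ be the number of members of $S$ disjoint from $A$. Since $\Pr[A\cap x=\emptyset]=(1+1/w)^{-w}>1/e$, it suffices to show that
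$$\sum_{A\text{ stopping}}\Pr[A]\,\nu(A)\le1/e.\tag{2}$$

For each stopping set $A$, choose $j=\min\{\nu(A),k\}$ members of $S$ disjoint from $A$, and order them as in Lemma 5. An *enlargement* of $A$ adds at most two elements from each $D_i$.

Every stopping subset $C$ of an enlargement lies in $A$. Indeed, suppose that $C$ misses $y_1,\dots,y_{i-1}$. Then it meets $y_i$ in at most two elements, and so it misses $y_i$ too. Thus $A$ is the largest stopping subset of each of its enlargements, and distinct stopping sets have no enlargement in common.

Adding an element divides the probability of a set by $w$. With $z=2.47$, the enlargements of $A$ therefore have total probability
$$\Pr[A]\prod_{i=1}^j\Big(1+\frac{|D_i|}w+\binom{|D_i|}2\frac1{w^2}\Big)\ge\Pr[A]\,z^j.$$
It follows that $\sum_{A\text{ stopping}}\Pr[A]\,z^{\min\{\nu(A),k\}}\le1$. For every integer $0\le\nu\le2^{k-1}$, we have
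$$\nu\le\frac2{z^2}\,z^{\min\{\nu,k\}}+\Big(1-\frac2z\Big)\mathbf 1_{\nu=1}.$$

It remains to bound the last term. Fix two members of $S$. If $A$ is stopping and $\nu(A)=1$, then one of the two meets $A$ in at least three elements. For each of them, this has probability at most $1-\frac1e\big(2+\frac{w-1}{2w}\big)<0.09$. So the left side of (2) is at most $2/z^2+0.18(1-2/z)<0.363<1/e$. $\square$

**Theorem 3.** *For every integer $\mu\ge2$, there is an independence system with $O(\log^4\mu)$ ground elements and exactly $\mu$ maximal independent sets whose polytope has extension complexity at least $\mu$. The convex hull of these sets has extension complexity exactly $\mu$.*

*Proof.* The ground elements are the subsets of $U$ of size one or two. Each $y\in X$ gives a maximal independent set, consisting of the ground elements contained in $y$. These $\mu$ sets have equal size, so they are the vertices of a face. The function
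$$g_A(y)=2-2|A\cap y|+2\binom{|A\cap y|}2$$
is affine on that face. Apply Theorem 1 and Lemmata 1 and 6. $\square$

## 4 Lower bound based on hashing

We return to graphs and allow $\mu$ to be exponential. The starting point is the following bound, whose exponent $\gamma$ may be small. It is Main Theorem 2 of [19] with $\Delta=1/4$ and $\eta=1/8$, stated in terms of the slack matrix. Recall that the nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Theorem 4** (Pelleriti and Pokutta [19]). *There is a constant $\gamma>0$ such that, for every sufficiently large $m$ divisible by three, some system of $O(m)$ linear equations in $z\in\mathbb F_2^m$, with three variables each, has the following properties. The fraction $g(z)$ of violated equations is always at least $1/4$. The matrix $(g(z+x)-1/8)_{z,x\in\mathbb F_2^m}$ has nonnegative rank at least $2^{\gamma m}$.*

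We will feed this system with local hashes of a longer string. Any factorization with a power saving will then turn into one whose factors have low degree, and such a factorization can be made too short. The use of random restrictions to simplify factors goes back to [4, 14].

We need two forms of hypercontractivity [16, Chapter 9]. For a real function $\varphi$ of independent uniform bits, $p\ge2$, and $0\le\rho\le1$,
$$\|\varphi\|_p\le p^{\deg(\varphi)/2}\|\varphi\|_2,\qquad\sum_U\rho^{|U|}\hat\varphi(U)^2\le\|\varphi\|_{1+\rho}^2.\tag{3}$$

Fix $0<\epsilon<1/5$. Choose $0<\delta<1/16$ so that, for large $m$, fewer than $2^{\gamma m/2}$ subsets of $[m]$ have size at most $8\delta m$. Choose sets $\Gamma_1,\dots,\Gamma_m\subseteq[m]$ of size at most $D=\lceil2/(\epsilon\delta)\rceil$ such that any $\delta m$ or more of them cover at least $(1-\epsilon)m$ elements. Such sets exist: taking $D$ random elements for each fails with probability at most $4^m(1-\epsilon)^{D\delta m}<1$.

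Let $\lambda$ be a power of two that is sufficiently large in terms of $\epsilon$ and $\delta$. Put
$$Q=2^\lambda,\qquad B=\mathbb F_2^{2\log\lambda},\qquad K=B\times\mathbb F_2,\qquad X=([Q]\times K)^m.$$
Write the points of $X$ as $(y,u)$ with $y\in[Q]^m$ and $u\in K^m$. For maps $\pi_i:[Q]^{\Gamma_i}\to K$ and $h_i:B\to\mathbb F_2$, write $\pi(y)=(\pi_i(y_{\Gamma_i}))_i$ and $h(t)=(h_i(t_i))_i$. With $f=g-1/4$, define
$$F_{\pi,h}(y,u)=f(z+h(t)),\qquad\text{where }(t,z)=u+\pi(y)\in B^m\times\mathbb F_2^m.$$
These functions take values in $[0,1]$.

Let $\mathcal T$ contain the singletons and, for each equation, the union of $\{i\}\cup\Gamma_i$ over its three variables $i$. The conflict graph $G$ has $O_\epsilon(m)$ vertices and $(2\lambda^2Q)^m$ maximal independent sets. Each $F_{\pi,h}$ is affine on the face from Lemma 2.

Put $\theta=Q^{-(1-3\epsilon)m}$, and suppose for contradiction that $\operatorname{xc}(P(G))\le1/\theta$. By Theorem 1,
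$$F_{\pi,h}(y,u)=\sum_{j=1}^ra_j(y,u)\,b_j(\pi,h),\qquad r\le1/\theta,\tag{4}$$
with nonnegative factors. Scale them so that $\max a_j=1$, which forces $b_j\le1$. All expectations below are over uniform choices. Let $\alpha_j=\theta+\mathbb Ea_j$, and define
$$A_j(v)=\mathbb E_y\,a_j(y,v+\pi(y))\qquad(v\in K^m).$$

**Lemma 7.** *There is a choice of $\pi$ such that, for every $j$, some function $A_j'$ satisfies*
$$|A_j'|\le\alpha_j(4\lambda^{2\delta})^m,\qquad|A_j-A_j'|\le\alpha_j\lambda^{-2\delta m},$$
*and is a sum of functions that each depend on fewer than $\delta m$ of the $m$ coordinates.*

*Proof.* Expand $a_j(y,u)=\sum_\chi c(y,\chi)\chi(u)$ in the characters $\chi=\prod_i\chi_i$ of $K^m$. Then $|c(y,\chi)|\le\mathbb E_ua_j(y,u)\le1$ and
$$\hat A_j(\chi)=\mathbb E_y\,c(y,\chi)\chi(\pi(y)).$$
In particular, $|\hat A_j(\chi)|\le\alpha_j$.

Suppose that $S=\{i:\chi_i\ne1\}$ has at least $\delta m$ elements, and choose $\pi$ at random. Then $\hat A_j(\chi)$ is a polynomial of degree at most $m$ in the independent uniform signs $\chi_i(\pi_i(\cdot))$, $i\in S$. The expectation of $\chi(\pi(y))\chi(\pi(y'))$ is zero unless $y$ and $y'$ agree on $\bigcup_{i\in S}\Gamma_i$. Hence
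$$\mathbb E_\pi\hat A_j(\chi)^2\le\alpha_jQ^{-(1-\epsilon)m}\le\alpha_j^2Q^{-2\epsilon m}.$$
By (3) with $p=8/\epsilon$ and Markov's inequality,
$$\Pr\big[|\hat A_j(\chi)|>\alpha_jQ^{-\epsilon m/2}\big]\le\big(p^{1/2}Q^{-\epsilon/2}\big)^{pm}\le Q^{-2m}.$$
There are fewer than $Q^{2m}$ pairs $(j,\chi)$, so some $\pi$ avoids all of these events.

Let $A_j'$ consist of the Fourier terms with $|S|<\delta m$. There are at most $2^m(2\lambda^2)^{\delta m}$ of them, which gives the first bound. The other terms contribute at most $\alpha_j(2\lambda^2Q^{-\epsilon/2})^m$, which gives the second. $\square$

Fix this $\pi$, and view $b_j$ as a function of the bits of $h$, which are indexed by $[m]\times B$. Let $\beta_j=\theta+\mathbb Eb_j$. Averaging (4) gives
$$\sum_j\alpha_j\beta_j\le1+3r\theta\le4.\tag{5}$$
For $t\in B^m$, define $q_j(x)=\mathbb E[b_j\mid h(t)=x]$ on $\mathbb F_2^m$, and put $\eta_j=\sum_{|S|>8\delta m}|\hat q_j(S)|$.

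**Lemma 8.** *There is a choice of $t$ with $\sum_j\alpha_j\eta_j\le4(3\lambda^{-4\delta})^m$.*

*Proof.* We have $\hat q_j(S)=\hat b_j(\{(i,t_i):i\in S\})$. For random $t$, a given $U\subseteq[m]\times B$ has this form with probability at most $\lambda^{-2|U|}$. By Cauchy–Schwarz and (3),
$$\mathbb E_t\eta_j^2\le2^m\sum_{|U|>8\delta m}\lambda^{-2|U|}\hat b_j(U)^2\le2^m\lambda^{-8\delta m}\|b_j\|_{1+1/\lambda}^2.$$
Since $0\le b_j\le1$ and $\beta_j\ge Q^{-m}$, we have $\|b_j\|_{1+1/\lambda}\le\beta_j^{1-1/(\lambda+1)}\le2^m\beta_j$. So $\mathbb E_t\eta_j\le\beta_j(3\lambda^{-4\delta})^m$, and (5) finishes the proof. $\square$

**Lemma 9.** *For large $m$, no factorization (4) exists. Thus $\operatorname{xc}(P(G))>Q^{(1-3\epsilon)m}$.*

*Proof.* Fix $t$ as in Lemma 8, and put $p_j(z)=A_j(t,z)$. Substitute $u=(t,z)+\pi(y)$ in (4). Averaging over $y$, and over all $h$ with $h(t)=x$, gives
$$f(z+x)=\sum_jp_j(z)q_j(x).$$

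Let $p_j^*(z)=A_j'(t,z)+\alpha_j\lambda^{-2\delta m}$. Let $q_j^*$ be $\eta_j$ plus the part of $q_j$ of degree at most $8\delta m$. Both have degree at most $8\delta m$, and
$$0\le p_j\le p_j^*\le p_j+2\alpha_j\lambda^{-2\delta m},\qquad0\le q_j\le q_j^*\le q_j+2\eta_j.$$
Moreover, $p_j^*\le2\alpha_j(4\lambda^{2\delta})^m$ and $q_j\le2^m\beta_j$. By Lemma 8 and (5), the error $E(z,x)=\sum_jp_j^*(z)q_j^*(x)-f(z+x)$ satisfies
$$0\le E=\sum_j\big(p_j^*(q_j^*-q_j)+(p_j^*-p_j)q_j\big)\le24\,(12\lambda^{-2\delta})^m\le4^{-m}/8.$$
So the absolute values of its Fourier coefficients sum to at most $1/8$. Since $f$ has degree at most three, $E$ has degree at most $8\delta m$ in each of $z$ and $x$.

Let $\mathcal C$ be the cone generated by the products $p(z)q(x)$ of nonnegative functions of degree at most $8\delta m$. For characters $\chi(z)$ and $\psi(x)$ within this degree bound, it contains
$$1\pm\chi\psi=\tfrac12(1+\chi)(1\pm\psi)+\tfrac12(1-\chi)(1\mp\psi).$$
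Therefore $1/8-E\in\mathcal C$, and so
$$g(z+x)-\tfrac18=\sum_jp_j^*(z)q_j^*(x)+\big(\tfrac18-E(z,x)\big)\in\mathcal C.$$
The cone $\mathcal C$ has dimension less than $2^{\gamma m}$. By Carathéodory's theorem, this matrix has nonnegative rank less than $2^{\gamma m}$, contradicting Theorem 4. $\square$

**Theorem 5.** *For every $\epsilon>0$ there is a constant $C$ such that, for all sufficiently large $\mu$, some graph $G$ with at most $C\log\mu$ vertices and at most $\mu$ maximal independent sets has $\operatorname{xc}(P(G))\ge\mu^{1-\epsilon}$.*

*Proof.* In the construction above, take the largest $m$ divisible by three with $(2\lambda^2Q)^m\le\mu$. Since $2\lambda^2\le Q^\epsilon$, we have $\mu<Q^{(1+\epsilon)(m+3)}$. For large $\mu$, Lemma 9 gives the bound $\mu^{1-5\epsilon}$. Now rescale $\epsilon$. $\square$

## 5 Formulation based on small components

We now show that the constant $C$ in Theorem 5 must grow as $\epsilon\to0$. The formulation of [3] covers the independent sets by $\mu$ edgeless induced subgraphs. We allow induced subgraphs with components of bounded size, and show that far fewer are needed when $\mu$ is exponential.

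Fix an integer $\Delta\ge256$ and a graph $G$ with $n$ vertices and at most $\mu$ maximal independent sets. We have not optimized the powers of $\Delta$. The first lemma finds many independent local changes to a typical maximal independent set. Its opening step is the container argument of Kleitman and Winston [11].

**Lemma 10.** *For all but at most $(e\Delta)^{2n/\Delta}$ maximal independent sets $I$, there are $s\ge n/\Delta^7$ disjoint vertex sets $C_1,\dots,C_s$, each of size at most $2\Delta^3$, and vertices $v_i\in C_i\setminus I$ such that:*

1. *$v_i$ is adjacent to all of $C_i\cap I$;*
2. *every vertex of $C_i\setminus I$ has a neighbor in $C_i\cap I$ and none in $I\setminus C_i$;*
3. *for every $K\subseteq[s]$, at least $2^{|K|}$ maximal independent sets agree with $I$ outside $\bigcup_{i\in K}C_i$.*

*Proof.* Start with $J=\emptyset$. While some vertex of $I\setminus J$ has degree at least $\Delta$ in $G-J-N(J)$, add it to $J$. At the end, $|J|\le n/\Delta$. Let $H$ be the set of vertices of degree less than $\Delta$ in $G-J-N(J)$. Then $H$ depends only on $J$ and contains $I\setminus J$. So $I$ is determined by $J$ and $H\setminus I$. At most $(e\Delta)^{n/\Delta}$ vertex sets have size at most $n/\Delta$. Thus, apart from the allowed exceptions, $|H\setminus I|>n/\Delta$.

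For $u\notin I$, put $A(u)=N(u)\cap I$, which is nonempty by maximality. If $u\in H$, then $A(u)\subseteq H$. Greedily choose at least $n/\Delta^3$ vertices $v\in H\setminus I$ at pairwise distance at least three in $G[H]$. They are pairwise nonadjacent, and their sets $A(v)$ are disjoint. Hence the sets
$$C(v)=A(v)\cup\{u\notin I:A(u)\subseteq A(v)\}$$
are disjoint, and they satisfy points 1 and 2. At least $n/(2\Delta^3)$ of them have size at most $2\Delta^3$. Keep each of these independently with probability $p=1/(4\Delta^3)$.

Call $u\notin I$ *bad* if $A(u)$ is covered by the kept sets but not by a single one. This has probability at most $p^2$. For each bad $u$, discard a kept set that meets $A(u)$. No bad vertex remains, and the expected number of remaining sets is at least $pn/(2\Delta^3)-p^2n\ge n/\Delta^7$. Fix an outcome with this many sets $C_i=C(v_i)$.

For $K'\subseteq K$, replace $A(v_i)$ by $v_i$ in $I$ for each $i\in K'$, and extend the result to a maximal independent set. Since no vertex is bad, every vertex outside $I\cup\bigcup_{i\in K'}C_i$ retains a neighbor in what is left of $I$. The extension therefore agrees with $I$ outside $\bigcup_{i\in K'}C_i$. It contains $v_i$ exactly when $i\in K'$, which proves point 3. $\square$

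To use these changes, we must place them in regions that are shared by many sets $I$.

**Lemma 11.** *There are at most $(e\Delta)^{2n/\Delta}+n\Delta^{144}2^{-n/\Delta^{152}}\mu$ induced subgraphs of $G$, each with components of size at most $\Delta^{43}$, such that every maximal independent set lies in one of them.*

*Proof.* Each exception in Lemma 10 serves as its own subgraph. For every other $I$, fix sets $C_i$ as in that lemma.

*Reducing the degrees.* For $R\subseteq V(G)$, let $G'=G-R-N(I\cap R)$. Call $R$ *suitable* for $I$ if at least half of the $C_i$ miss $R$, and the degrees in $G'$ of the vertices of $I\setminus R$ sum to at most $\Delta^5n$.

Let $R$ contain each vertex independently with probability $\Delta^{-4}$. It meets a given $C_i$ with probability at most $2/\Delta$. The expected degree sum is at most
$$\sum_{u\notin I}|A(u)|(1-\Delta^{-4})^{|A(u)|}\le\Delta^4n.$$
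By Markov's inequality, $R$ is unsuitable with probability at most $5/\Delta<1/2$. So some list of $n$ sets $R$ contains a suitable one for every nonexceptional $I$.

Fix a listed $R$ and a set $J\subseteq R$. Let $\mathcal M$ be the family of all maximal independent sets with $I\cap R=J$. They share the same graph $G'$. Put $\tau=n/\Delta^{152}$. It suffices to cover the members for which $R$ is suitable by $\Delta^{144}2^{-\tau}|\mathcal M|$ subgraphs.

*Choosing the regions.* Define three sets of vertices of $G'$:

- $V_1$ contains those of degree at most $\Delta^{13}$ in $G'$;
- $V_2$ contains those with at most $\Delta^{21}$ neighbors in $V_1$;
- $V_3$ contains those of degree at most $\Delta^{57}$ in $G'$.

Then $V_1\subseteq V_2$, and at most $n/\Delta^8$ vertices of $G'$ lie outside $V_2$. Consider the graph on $V_2$ formed by the edges with an end in $V_1$. Its degrees are at most $\Delta^{21}$. Let $B(v)$ be its ball of radius two around $v$. Each ball has at most $\Delta^{43}$ vertices, and each vertex lies in at most $\Delta^{43}$ balls.

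Say that distinct $v,v'\in V_2$ *clash* if $B(v)\cap V_3$ and $B(v')\cap V_3$ intersect or are joined by an edge of $G$. Each vertex clashes with at most $\Delta^{43}(\Delta^{57}+1)\Delta^{43}<\Delta^{144}$ others. So $V_2$ can be partitioned into at most $\Delta^{144}$ classes $M$ without clashes. Put $W_M=\bigcup_{v\in M}B(v)$. The components of $G[W_M\cap V_3]$ have size at most $\Delta^{43}$.

*Assigning each set to a region.* Let $R$ be suitable for $I\in\mathcal M$. Call $i$ *good* if $C_i\subseteq V_2$ and $C_i\cap I\subseteq V_1$. By point 2, each $C_i$ that misses $R$ lies in $G'$. At most $n/\Delta^8$ vertices of $I\setminus R$ lie outside $V_1$. So the number of good indices is at least $n/(2\Delta^7)-2n/\Delta^8\ge3n/\Delta^8$. For these indices, points 1 and 2 give $C_i\subseteq B(v_i)$.

Let $g_M$ count the good $i$ with $v_i\in M$, and let $L_M=(I\cap W_M)\setminus V_3$. At most $n/\Delta^{52}$ vertices of $I\setminus R$ lie outside $V_3$, so $\sum_M|L_M|\le n/\Delta^9$. Also, $\sum_M|W_M|\le\Delta^{43}n$. With $\theta=\Delta^{-52}$, define a probability distribution on the subsets of $W_M$ by
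$$\omega_M(L)=\theta^{|L|}(1+\theta)^{-|W_M|}.$$
Then
$$\sum_M\log\big(2^{g_M}\omega_M(L_M)\big)\ge\frac{3n}{\Delta^8}-\frac{(52\log\Delta+2)n}{\Delta^9}\ge\frac n{\Delta^8}.$$
So we can assign $I$ to a class $M$ with $2^{g_M}\omega_M(L_M)\ge2^\tau$.

*Counting.* Fix $M$, and let $m(O)$ be the number of members of $\mathcal M$ whose part outside $W_M$ is $O$. A set $I$ assigned to $M$ gives a pair $(O,L)=(I\setminus W_M,L_M)$. Since $W_M$ misses $R$, point 3 gives $m(O)\ge2^{g_M}$, and so $m(O)\omega_M(L)\ge2^\tau$. The sum of $m(O)\omega_M(L)$ over all pairs is $|\mathcal M|$. Hence at most $2^{-\tau}|\mathcal M|$ pairs arise.

For each such pair, take the subgraph induced by $O\cup L$ and the vertices of $W_M\cap V_3$ that have no neighbor in $O\cup L$. It contains every $I$ that gives this pair, and its components have size at most $\Delta^{43}$. Summing over $M$ finishes the proof. $\square$

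**Theorem 6.** *For every integer $\Delta\ge256$,*
$$\xi(n,\mu)\le\big(n2^{\Delta^{43}}+1\big)\Big((e\Delta)^{2n/\Delta}+n\Delta^{144}2^{-n/\Delta^{152}}\mu\Big).$$
*In particular, for every $c>0$ there is a $\delta>0$ such that $\xi(n,\mu)\le\mu^{1-\delta}$ whenever $n$ is sufficiently large and $2^{cn}\le\mu\le2^n$.*

*Proof.* The polytope $P(G)$ is the convex hull of the polytopes $P(G_i)$ of the subgraphs in Lemma 11. By Balas's formulation for unions of polytopes [2], $\operatorname{xc}(P(G))\le\sum_i(\operatorname{xc}(P(G_i))+1)$. Each $P(G_i)$ is a product of at most $n$ polytopes with at most $2^{\Delta^{43}}$ vertices each. This gives the first claim.

For the second, choose $\Delta$ with $2\log(e\Delta)/\Delta\le c/2$. The bound becomes $O_c(n^2)\big(\mu^{1/2}+\mu^{1-\Delta^{-152}}\big)$. $\square$

**Corollary 3.** *Let $\mu=\mu(n)$ satisfy $n\le\mu\le3^{n/3}$. Then $\xi(n,\mu)=\mu^{1+o(1)}$ if and only if $\log\mu=o(n)$.*

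*Proof.* We have $\xi(n,\mu)\le\mu+2n\le3\mu$. If $\log\mu=o(n)$, apply Theorem 5 for each fixed $\epsilon$ and add isolated vertices. Otherwise, $\log\mu\ge cn$ for some $c>0$ and infinitely many $n$, and Theorem 6 applies. $\square$

## 6 Conclusion

The formulation of Buchanan and Butenko spends one inequality on each maximal independent set. Sections 2 and 3 show that this many can be necessary, for graphs with quasipolynomial $\mu$ and for independence systems with $\mu=2^{\Omega(n^{1/4})}$. Sections 4 and 5 show that, for graphs with $\mu\ge n$, a power saving is guaranteed precisely when $\mu$ is exponential in $n$.

Smaller savings begin earlier. Taking $\Delta=\lceil n^{1/200}\rceil$ in Theorem 6 gives $\xi(n,\mu)=o(\mu)$ whenever $\log\mu\ge n^{0.996}$. So for graphs the bound $\mu$ stops being attained well before its exponent changes.

One question remains between this estimate and Corollary 2. Is there a constant $c>0$ such that $\xi(n,\mu)\ge\mu$ for all large $n$ and all $\mu\le2^{n^c}$?

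## References

[1] J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14(2):135–148, 1994.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] A. Buchanan and S. Butenko. Tight extended formulations for independent set. Preprint, *Optimization Online*, 2014; revised 2015.

[4] S.O. Chan, J.R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[5] C. Di, D. Proietti, I.E. Telatar, T.J. Richardson, and R.L. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Transactions on Information Theory*, 48(6):1570–1579, 2002.

[6] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

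[7] S. Fiorini, V. Kaibel, K. Pashkovich, and D.O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, 313(1):67–83, 2013.

[8] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[9] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1):241–269, 2018.

[10] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53(2):397–401, 2015.

[11] D.J. Kleitman and K.J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2):167–172, 1982.

[12] P.K. Kothari and A.D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. *arXiv preprint arXiv:2612.02300*, 2026.

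[13] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 2022.

[14] J.R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of the 47th Annual ACM Symposium on Theory of Computing*, pages 567–576, 2015.

[15] J.W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3(1):23–28, 1965.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] A. Padrol. Extension complexity of polytopes with few vertices or facets. *SIAM Journal on Discrete Mathematics*, 30(4), 2016.

[18] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.

[19] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. *arXiv preprint arXiv:2612.35578*, 2026.

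[20] L.G. Valiant and V.V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[21] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
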